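\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\smin}{\sigma_{\min}}

\title{Coded Kalman Filtering Near Capacity:\\ The Price of Fading and Random Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the optimal zero-delay estimation error diverges as the capacity $C$ of a Gaussian channel with feedback decreases to the entropy rate $h$ of an unstable source with random source or channel gains. The source is a $k$-dimensional Gauss-Markov process with nondegenerate noise, bounded and boundedly invertible gain matrices, and positive Lyapunov exponents. The channel is a multiple-input multiple-output (MIMO) fading channel with an average power constraint and no total outage. Both gains are driven by a uniformly mixing Markov chain known causally at both ends. Under mild regularity conditions on the fading law, the least mean square error $D^*$ over all causal codes satisfies
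\[
\sqrt{C-h}\,\log D^*\;\longrightarrow\;\frac{2\pi V}{k\sqrt{\bar n}} .
\]
Here $V$ is the asymptotic variance of the difference between the entropy produced by the source and the water-filling rate of the channel, and $\bar n$ is the mean number of active channel eigenmodes. Any $V>0$ thus replaces the familiar $1/(C-h)$ growth of the error with growth that is exponential in $1/\sqrt{C-h}$. A nonlinear code attains the limit on MIMO channels of any dimension. On rank-one channels, a linear innovations encoder with power control attains it.
\end{abstract}

\section{Introduction}

A controller that follows an unstable process over a radio link needs a fresh estimate at every sample. The link fades, and the dynamics of the process change with its operating point. A designer must know both the capacity at which tracking becomes possible and the margin above that capacity needed to keep the error acceptable.

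For fixed gains, the first question has been studied extensively. The capacity $C$ must exceed the entropy rate $h$ of the source, which is the sum of the logarithms of the moduli of its unstable eigenvalues \cite{nair,tatikonda,sahai}. Han, Sabag, Kostina and Hassibi \cite{han1} showed that a linear innovations encoder and a Kalman filter reach this threshold for vector sources over multiple-input single-output (MISO) and single-input multiple-output (SIMO) Gaussian channels with feedback. Over MIMO channels, linear codes can fall short \cite{han2}, and the reach of time-invariant linear codes is described by majorization conditions \cite{jin}. Nonlinear codes for parallel channels appear in \cite{kumar,khina}.

Much less is known about the error itself. The standard converse combines capacity with the causal rate-distortion function \cite{gorbunov,kostina}. For a scalar source with noise variance $q$, it reads
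\begin{equation}\label{eq:pole}
D\ge \frac{q}{1-e^{-2(C-h)}},
\end{equation}
and a linear code attains it over a fixed scalar channel \cite{tatikonda}. Outside such matched cases, achievable errors are poorly understood, as noted in \cite{han2}. For random gains, conditions for stabilizability are known for jump linear systems \cite{nairdey}, time-varying bit pipes \cite{minero} and fading Gaussian channels \cite{xu,su}. To our knowledge, the growth of the optimal error near the threshold has not been determined for random gains over a Gaussian channel.

This paper determines that growth, with the exact constant in the exponent. We treat sources with positive Lyapunov exponents and MIMO channels, with gains that form a mixing Markov chain known causally at both ends. The precise conditions are Assumptions \ref{as:mix}--\ref{as:atom}. As the margin $\varepsilon=C-h$ vanishes, the least error over all codes is
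\[
D^*=\exp\left(\frac{2\pi V+o(1)}{k\sqrt{\bar n\,\varepsilon}}\right).
\]
The threshold depends only on means, while the error near the threshold is governed by a variance $V$. Whenever $V>0$, bounds of the form \eqref{eq:pole} are exponentially loose. On the MISO and SIMO channels of \cite{han1}, now with fading, we show that a linear code attains the same exponent.

The closest antecedents are in queueing and diffusion control. Berry and Gallager \cite{berry} and Neely \cite{neely} showed that holding a data buffer to size $L$ over a fading channel costs excess power of order $L^{-2}$, up to logarithmic factors. Drift control of Brownian motion in an interval is solved in \cite{ata}. The tangent drift and the constant $\pi$ appear in the minimum-energy pursuit of a Wiener process \cite{lifshits}. We borrow these ideas. The tracking problem, however, has no given buffer, and two new steps are needed. First, we show that under \emph{every} code the entropy of the decoder's posterior obeys the limits of such a buffer, although a nonlinear code can shape its random fluctuations. Second, we build codes, in all dimensions, that waste only $o(\varepsilon)$ of the rate and add only $o(\varepsilon^{-1/2})$ to the logarithm of the error. They refine the zooming quantizer of \cite{nair} and the anytime form \cite{sahai} of the Schalkwijk-Kailath scheme \cite{sk}.

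Section \ref{sec:setup} defines the model. Section \ref{sec:main} states the results, and Section \ref{sec:proofs} proves them.

Logarithms are natural, $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. We write $X^t$ for the history of a process up to time $t$, $\ent$ for differential entropy, $\smin$ for the least singular value, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The sup norm on $\R^k$ is $|\cdot|_\infty$.

\section{Problem Setup}\label{sec:setup}

The gains are functions $A_t=A(\Theta_t)$ and $H_t=H(\Theta_t)$ of a stationary Markov chain $\{\Theta_t\}_{t\in\mathbb Z}$, called the environment. It has a standard Borel state space, transition kernel $\mathcal K$ and stationary law $\varpi$.

\begin{definition}[MIMO Fading Channel]\label{def:channel}
The input $X_t\in\R^n$ and output $Y_t\in\R^m$ are related by
\[
Y_t=H_tX_t+Z_t,\qquad Z_t\sim\mathcal N(0,I).
\]
The eigenvalues of $H_t^TH_t$ are $\gamma_{t,1}\ge\dots\ge\gamma_{t,n}\ge0$.
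\end{definition}

\begin{definition}[Gauss-Markov Source]\label{def:source}
The state $S_t\in\R^k$ obeys
\[
S_{t+1}=A_tS_t+W_t,\qquad S_0,W_t\sim\mathcal N(0,Q).
\]
The environment, $S_0$, and all $W_t$ and $Z_t$ are independent.
\end{definition}

\begin{assumption}\label{as:mix}
There is $c_0<\infty$ with $\mathcal K(\theta,\cdot)\le c_0\varpi$ for all $\theta$, and $\sup_\theta\|\mathcal K^t(\theta,\cdot)-\varpi\|_{\rm TV}\to0$.
\end{assumption}

\begin{assumption}\label{as:source}
$Q\succ0$, and $\|A_t\|,\|A_t^{-1}\|\le e^a$ for some $a\ge1$. The least Lyapunov exponent is positive:
\[
\lambda\triangleq\lim_{t\to\infty}\tfrac1t\,\E\log\smin(A_{t-1}\cdots A_0)>0 .
\]
\end{assumption}

\begin{assumption}\label{as:channel}
$\Prb(H_t=0)=0$ and $\E\|H_t\|^2<\infty$.
\end{assumption}

Assumption \ref{as:mix} covers all i.i.d. environments and all finite irreducible aperiodic chains. Assumption \ref{as:source} allows noncommuting matrices, some of which may be stable. Assumption \ref{as:channel} includes Rayleigh and Rician fading. Either gain may be constant.

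\begin{definition}[Zero-Delay Feedback Code]\label{def:code}
The input $X_t$ is a measurable function of $(S^t,Y^{t-1},\Theta^t)$, subject to
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|X_t\|^2\le p .
\]
The estimate $\hat S_t$ is a measurable function of $(Y^{t-1},\Theta^{t-1})$. The code is \emph{linear} if these functions are linear in $(S^t,Y^{t-1})$ for each value of the environment. Its error is
\[
D\triangleq\limsup_{t\to\infty}\E\|S_t-\hat S_t\|^2 .
\]
We write $D^*(p)$ for the infimum of $D$ over all codes, and $D_{\rm lin}(p)$ for the infimum over linear codes.
\end{definition}

Water-filling to level $\nu$ gives eigenmode $i$ the power $(\nu-1/\gamma_{t,i})^+$ and the rate $\frac12\log^+(\nu\gamma_{t,i})$. Denote the totals by
\[
p_t(\nu)=\sum_i\Big(\nu-\frac1{\gamma_{t,i}}\Big)^+,\quad c_t(\nu)=\sum_i\tfrac12\log^+(\nu\gamma_{t,i}).
\]
The capacity is $C(p)=\E c_t(\nu)$, where $\E p_t(\nu)=p$ \cite{goldsmith}. The entropy rate of the source is
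\[
h\triangleq\E\log|\det A_t|\ge k\lambda>0 .
\]
Let $\mu$ be the water level with $\E c_t(\mu)=h$, and let $p_*=\E p_t(\mu)$, so that $C(p_*)=h$. Define
\begin{align}
\zeta_t&\triangleq\log|\det A_t|-c_t(\mu),\\
V&\triangleq\lim_{T\to\infty}\frac1T\operatorname{Var}\Big(\sum_{t<T}\zeta_t\Big),\\
\bar n&\triangleq\E\,\#\{i:\mu\gamma_{t,i}>1\}>0 .
\end{align}
The limit $V$ exists by Lemma \ref{lem:mart} below. Our last assumption says that no eigenmode sits exactly at the water line.

\begin{assumption}\label{as:atom}
$\Prb(\mu\gamma_{t,i}=1)=0$ for every $i$.
\end{assumption}

\section{Main Results}\label{sec:main}

\begin{theorem}[MIMO Channel, Arbitrary Codes]\label{thm:main}
Under Assumptions \ref{as:mix}--\ref{as:atom},
\begin{equation}\label{eq:main}
\lim_{p\downarrow p_*}\sqrt{C(p)-h}\;\log D^*(p)=\frac{2\pi V}{k\sqrt{\bar n}} .
\end{equation}
\end{theorem}

Since $D^*$ is nonincreasing, it follows that $D^*(p)<\infty$ whenever $C(p)>h$. If $V>0$, it also follows that $D^*(p)=\infty$ whenever $C(p)\le h$.

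The formula has the following informal reading. At the threshold, the log-volume of the decoder's uncertainty is a driftless walk with variance $V$ per step. Changing the rate by $u$ steers the walk and wastes $u^2/\bar n$ of capacity. Confining the walk to an interval of length $L$ takes a mean square drift of $\pi^2V^2/L^2$. A margin $\varepsilon$ therefore buys $L=\pi V/\sqrt{\bar n\varepsilon}$. A log-volume $L$ spread over $k$ dimensions gives an error of $e^{2L/k}$.

On rank-one channels, nonlinear codes do not improve the limit.

\begin{theorem}[MISO and SIMO Channels, Linear Codes]\label{thm:lin}
Under Assumptions \ref{as:mix}--\ref{as:atom}, if $H_t$ has rank one almost surely, then \eqref{eq:main} also holds with $D_{\rm lin}$ in place of $D^*$.
\end{theorem}

Both theorems apply to a time-invariant source, which may also have stable modes.

\begin{corollary}\label{cor:lti}
Let $A_t=A$ be constant, with $k_u\ge1$ eigenvalues outside the unit circle and none on it, and let $Q\succ0$. Define $h=\sum_i\log^+|\lambda_i(A)|$ and $\zeta_t=h-c_t(\mu)$. Under Assumptions \ref{as:mix}, \ref{as:channel} and \ref{as:atom}, the conclusions of Theorems \ref{thm:main} and \ref{thm:lin} (the latter for rank-one channels) hold with $k_u$ in place of $k$.
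\end{corollary}

For example, take a fixed scalar channel. A scalar source with gain $4$ has the error \eqref{eq:pole}. A source whose gain is $2$ or $8$, independently and with equal probability, has the same threshold. Its error satisfies $\log D^*\sim2\pi(\log2)^2/\sqrt{C-h}$. For a constant source over a scalar i.i.d. Rayleigh channel, $\bar n\to1$ and $V\to\pi^2/24$ as $h\to\infty$, so the limit in Corollary \ref{cor:lti} approaches $\pi^3/(12k_u)$.

Ordinary water-filling does not suffice. Let the environment be i.i.d. with $V>0$, and suppose that a code's conditional power given the environment is at most $p_t(\nu)$ at every time. Iterating \eqref{eq:step} below shows that its error at time $t$ is at least a positive constant times
\[
\Big(\E\exp\big(\tfrac2k(\log|\det A_0|-c_0(\nu))\big)\Big)^t .
\]
The base tends to $\E e^{2\zeta_0/k}>1$ as $\nu\downarrow\mu$, so $D=\infty$ for all $\nu$ near $\mu$. Our codes instead move the water level in response to the accumulated uncertainty.

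\section{Proofs}\label{sec:proofs}

Fix a multiple $\ell_0$ of $n$ with $\E\log\smin(A_{\ell_0-1}\cdots A_0)\ge\frac34\lambda\ell_0$. Let $L$ be a large parameter, and let $\ell$ be the least multiple of $\ell_0$ above $L^{1/4}$. Block $j$ is $\B_j=\{j\ell,\dots,(j+1)\ell-1\}$. We write $\E_j$ and $\Prb_j$ for conditioning on $\Theta^{j\ell-1}$. Asymptotic notation refers to $L\to\infty$ and is uniform in $j$ and in the conditioning. Inequalities are asserted for all sufficiently large $L$.

\begin{lemma}[Block Statistics]\label{lem:mart}
Let $\psi(\Theta_t)$ have mean zero and all moments finite. Its asymptotic variance $V_\psi$ exists, and there is a bounded function $\varphi$ such that, with $\varphi_j=\varphi(\Theta_{j\ell-1})$,
\[
M_j=\sum_{t\in\B_j}\psi(\Theta_t)+\varphi_{j+1}-\varphi_j
\]
satisfies $\E_jM_j=0$, $\E_jM_j^2=\ell V_\psi+O(1)$ and $\E_j|M_j|^q=O(\ell^{q/2})$ for each $q\ge1$.
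\end{lemma}

\begin{proof}
Uniform convergence in Assumption \ref{as:mix} is automatically geometric, and $\mathcal K\psi$ is bounded. Hence $\varphi=\sum_{t\ge1}\mathcal K^t\psi$ is bounded. The variables $\psi(\Theta_t)+\varphi(\Theta_t)-\varphi(\Theta_{t-1})$ are stationary martingale differences. Their conditional moments are bounded because $\mathcal K\le c_0\varpi$, and Burkholder's inequality gives the moment bound. Their conditional variance is a bounded function of $\Theta_{t-1}$ whose mean is $V_\psi$. Geometric convergence then gives the variance formula.
\end{proof}

From now on, $M_j$ and $\varphi_j$ refer to $\psi(\Theta_t)=\zeta_t$. Let
\[
N_t(s)=\#\{i:\mu(1+s)\gamma_{t,i}>1\}.
\]
By Assumptions \ref{as:mix} and \ref{as:atom}, if $\eta\to0$ as $L\to\infty$, then
\begin{equation}\label{eq:count}
\E_j\sum_{t\in\B_j}N_t(\pm\eta)=\ell\,(\bar n+o(1)).
\end{equation}

\begin{lemma}[Cost of Moving the Water Level]\label{lem:wf}
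Let $|w|\le\eta\le\frac12$. Then
\begin{align}
c_t(\mu(1+w))-c_t(\mu)&=\int_0^w\frac{N_t(s)}{2(1+s)}\,ds,\label{eq:dc}\\
p_t(\mu(1+w))-p_t(\mu)&=\mu\int_0^wN_t(s)\,ds.\label{eq:dp}
\end{align}
Over all powers $P_1,\dots,P_n\ge0$, the quantity
\[
(1+w)\Big(\sum_i\tfrac12\log(1+\gamma_{t,i}P_i)-c_t(\mu)\Big)-\frac{\sum_iP_i-p_t(\mu)}{2\mu}
\]
is maximized by water-filling to level $\mu(1+w)$. Its maximum $\Omega_t(w)$ satisfies
\begin{equation}\label{eq:omega}
\frac{w^2N_t(-\eta)}{4(1+\eta)}\le\Omega_t(w)\le\frac{w^2N_t(\eta)}{4(1-\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating in $w$ gives \eqref{eq:dc} and \eqref{eq:dp}. The objective is concave and separable, with maximizer $P_i=(\mu(1+w)-1/\gamma_{t,i})^+$. Therefore
\[
\Omega_t(w)=\int_0^w\frac{N_t(s)(w-s)}{2(1+s)}\,ds,
\]
and \eqref{eq:omega} follows because $N_t$ is nondecreasing.
\end{proof}

Write $\varepsilon=C(p)-h$. Taking expectations in \eqref{eq:dc} and \eqref{eq:dp} gives
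\begin{equation}\label{eq:slope}
\frac{p-p_*}{2\mu}=\varepsilon\,(1+o(1))\quad\text{as }p\downarrow p_* .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Preliminaries}
We first construct a power schedule that depends only on the environment. Both of our codes are built on it.

Let $\Phi_j=A_{(j+1)\ell-1}\cdots A_{j\ell}$, so that
\[
S_{(j+1)\ell}=\Phi_jS_{j\ell}+\bar W_j,\qquad\|\bar W_j\|\le e^{a\ell}\sum_{t\in\B_j}\|W_t\| .
\]
We run $n$ \emph{streams}. At time $t$, stream $i$ uses the eigenmode with index $i+t$ modulo $n$. Let $R_{j,i}(\nu)$ be the sum of its water-filling rates over block $j$ at level $\nu$. Let $R_j(\nu)=\sum_iR_{j,i}(\nu)$.

Call block $j$ \emph{typical} if, for all $i$,
\begin{gather*}
\smin(\Phi_j)\ge e^{\lambda\ell/2},\qquad\big|\log|\det\Phi_j|-h\ell\big|\le\lambda\ell/16,\\
|R_{j,i}(\mu)-h\ell/n|\le\lambda\ell/(16n).
\end{gather*}
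The chain of nonoverlapping $\ell_0$-tuples of states also satisfies Assumption \ref{as:mix}. Apply Lemma \ref{lem:mart} to that chain, and use Markov's inequality and the superadditivity of $\log\smin$. For every $q$, this gives
\begin{equation}\label{eq:atyp}
\Prb_j(\text{block $j$ is atypical})=O(L^{-q}).
\end{equation}

Set $b=4kh+a+2$. Given $\underline\gamma>0$, call a block \emph{faded} if at least $\ell/(2n)$ of its times have $\gamma_{t,1}<\underline\gamma$. The conditional probability of this event is at most $2^\ell\big(c_0\Prb(\gamma_{t,1}<\underline\gamma)\big)^{\ell/(2n)}$ when the base in parentheses is below one. By Assumption \ref{as:channel}, we can fix $\underline\gamma$ so that
\begin{equation}\label{eq:fade}
\Prb_j(\text{block $j$ is faded})\le e^{-700b\ell}.
\end{equation}
Fix a level $\nu_1\ge2\mu$ with $\frac12\log(\nu_1\underline\gamma)\ge4nkb$. Each stream uses the best eigenmode $\ell/n$ times per block. So in a block that is not faded,
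\begin{equation}\label{eq:high}
R_{j,i}(\nu_1)\ge2kb\ell\quad\text{for all }i.
\end{equation}

Fix $\delta\in(0,\frac18)$ and $V'>V$, and put
\[
\kappa=\frac{\pi}{1-4\delta},\qquad\alpha=\frac{2V'\kappa}{\bar n},\qquad B=\log^2L .
\]
On $(2\delta,1-2\delta)$, let $\tau(s)$ be $\tan(\kappa(s-\frac12))$ clipped to $[-B,B]$. Extend it by $-B$ on the left and $B$ on the right. The schedule keeps a \emph{backlog} $x_j\ge0$, with $x_0=0$, and sets
\[
y_j=x_j+\varphi_j,\quad w_j=\frac\alpha L\tau\Big(\frac{y_j}L\Big),\quad\mu_j=\mu(1+w_j).
\]
Block $j$ is \emph{regular} if $x_j<L$ and it is typical. It is \emph{recovering} if $x_j\ge L$ and it is not faded. Otherwise it is \emph{lost}. In these three cases, respectively,
\begin{equation}\label{eq:x}
x_{j+1}=\begin{cases}
\big(x_j+\log|\det\Phi_j|-R_j(\mu_j)+L^{-3}\big)^+,\\
x_j-k\ell,\\
x_j+kb\ell .
\end{cases}
\end{equation}
The water level in block $j$ is $\nu_1$ if $x_j\ge L$ or if block $j-1$ was atypical. Otherwise it is $\mu_j$. Both ends know the level when the block starts, and its type when it ends.

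Since $w_j\to0$ uniformly, \eqref{eq:dc} shows that in a typical block
\begin{equation}\label{eq:typ}
\begin{gathered}
\big|\log|\det\Phi_j|-R_j(\mu_j)\big|+L^{-3}\le\lambda\ell/4,\\
R_{j,i}(\mu_j)\ge h\ell/(2n),\qquad R_j(\mu_j)\le2h\ell .
\end{gathered}
\end{equation}
Finally, put $\rho_j=e^{x_j/k}\ge1$.

\begin{lemma}[Power Schedule]\label{lem:sched}
We have $\sup_j\|\rho_j\|_4\le e^{L/k+O(\ell)}$. The long-term average power $\bar p$ of the schedule satisfies
\begin{equation}\label{eq:pbar}
\frac{\bar p-p_*}{2\mu}\le\frac1{L^2}\Big(\frac{V'^2\kappa^2}{\bar n}+o(1)\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $x_j<L$, then $x_{j+1}\le L+kb\ell$. If $x_j\ge L$, then \eqref{eq:fade} gives $\E_j\rho_{j+1}^4\le\rho_j^4/2$. Hence $\E\rho_j^4\le2e^{4L/k+4b\ell}$ for all $j$.

Let $\Delta_j=y_{j+1}-y_j$, which is always $O(\ell)$. Define
\[
U_j=R_j(\mu_j)-R_j(\mu),\qquad\Delta_j^0=M_j-U_j .
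\]
In a regular block where the positive part in \eqref{eq:x} is inactive, $\Delta_j=\Delta_j^0+L^{-3}$. By \eqref{eq:count} and \eqref{eq:dc},
\[
|U_j|\le n\ell|w_j|=o(1),\qquad\E_jU_j=\ell w_j\big(\tfrac{\bar n}2+o(1)\big).
\]
In particular, $\E_j(\Delta_j^0)^2=\ell(V+o(1))$ and $\E_j|\Delta_j^0|^3=O(\ell^{3/2})$.

\emph{The boundaries are rarely approached.} We use an exponential drift argument as in \cite{hajek}. Let $\theta=cB/L$ for a small constant $c>0$. Since $\theta\Delta_j\to0$ uniformly,
\[
\E_je^{\theta\Delta_j}\le1+\theta\,\E_j\Delta_j+\theta^2\,\E_j\Delta_j^2 .
\]
Suppose that $y_j\ge(1-2\delta)L$. If $x_j<L$, then $w_j=\alpha B/L$, and \eqref{eq:atyp} gives $\E_j\Delta_j\le-\bar n\alpha B\ell/(3L)$ and $\E_j\Delta_j^2=O(\ell)$. If $x_j\ge L$, then $\E_j\Delta_j\le-\ell/2$ and $\Delta_j^2=O(\ell^2)$. For $c$ small enough, both cases give $\E_je^{\theta\Delta_j}\le1-L^{-2}$.

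Thus $\Pi_j=e^{\theta(y_j-(1-2\delta)L)}$ satisfies $\E\Pi_{j+1}\le(1-L^{-2})\E\Pi_j+2$ in all cases, and $\limsup_j\E\Pi_j\le2L^2$. The same argument applies to $e^{\theta(2\delta L-y_j)}$. Indeed, $w_j=-\alpha B/L$ when $y_j\le2\delta L$, and the positive part in \eqref{eq:x} only increases $\Delta_j$. Consequently,
\[
\limsup_j\Prb\big(y_j\notin(\delta L,(1-\delta)L)\big)\le4L^2e^{-c\delta B}=O(L^{-10}).
\]
Call block $j$ \emph{exceptional} if $y_j\notin(\delta L,(1-\delta)L)$, or if block $j$ or $j-1$ is atypical. For large $j$ this has probability $O(L^{-10})$. Every other block uses level $\mu_j$ and has $\Delta_j=\Delta_j^0+L^{-3}$.

\emph{The power bound.} Let $G(s)=\alpha\int_0^s\tau$ and $F(y)=y+G(y/L)$. Then $F$ is $2$-Lipschitz and $F'(y_j)=1+w_j$. The function $\tau$ is $O(B^2)$-Lipschitz, with $\tau'\le\kappa(1+\tau^2)$ almost everywhere. Writing $\tau_j=\tau(y_j/L)$, we obtain for every real $d$
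\begin{multline*}
F(y_j+d)-F(y_j)\le(1+w_j)d\\+\frac{\alpha\kappa(1+\tau_j^2)}{2L^2}d^2+O\Big(\frac{B^3|d|^3}{L^3}\Big).
\end{multline*}
Let $\mathcal P_j=\sum_{t\in\B_j}\big(p_t(\mu_j)-p_t(\mu)\big)/(2\mu)$. By Lemma \ref{lem:wf},
\[
\mathcal P_j-(1+w_j)U_j=-\sum_{t\in\B_j}\Omega_t(w_j).
\]
Take $d=\Delta_j^0$ and use \eqref{eq:count} and \eqref{eq:omega}:
\begin{align*}
&\frac{L^2}{\ell}\,\E_j\big[\mathcal P_j+F(y_j+\Delta_j^0)-F(y_j)\big]\\
&\le-\Big(\frac{\bar n}4-o(1)\Big)\alpha^2\tau_j^2+\frac{V+o(1)}2\,\alpha\kappa(1+\tau_j^2)+o(1)\\
&\le\frac{V'^2\kappa^2}{\bar n}+o(1).
\end{align*}
The last step uses $\bar n\alpha^2/4=V'\alpha\kappa/2$ and $V<V'$, which make the coefficient of $\tau_j^2$ negative.

Now replace $\mu_j$ by the level actually used, and $\Delta_j^0$ by $\Delta_j$. The bracket changes by at most $2L^{-3}$ in a nonexceptional block, and by $O(\ell+|M_j|)$ in an exceptional one. By the Cauchy-Schwarz inequality, the expected change is $o(\ell/L^2)$ for large $j$. Average over $j$. The increments of $F$ telescope and $\E F(y_j)$ is bounded, which gives \eqref{eq:pbar}.
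\end{proof}

\subsubsection{Proof of Sufficiency}
We combine a quantizer with a channel code. Let $\omega=L^{-4}$. For block $j$, stream $i$ carries one digit from an alphabet of size
\[
K_{j,i}=\begin{cases}
\lfloor(1-\omega)e^{R_{j,i}(\mu_j)}\rfloor&\text{(regular)},\\
\lfloor e^{kb\ell}\rfloor&\text{(recovering)},\\
1&\text{(lost)}.
\end{cases}
\]
The $n$ digits together form \emph{symbol} $j$, which has $K_j=\prod_iK_{j,i}$ values. It is produced at time $(j+1)\ell$.

\begin{lemma}[Quantizer]\label{lem:quant}
There are a causal quantizer with these alphabets, a reconstruction rule, and random variables $\Xi_{J,d}$ for $0\le d\le J$, with
\[
\|\Xi_{J,d}\|_8\le e^{8a\ell d+O(\ell)}
\]
uniformly in $J$ and $d$, such that the following holds. Any string of $J$ symbols whose first $J-d$ entries are correct yields a reconstruction within $\rho_J\Xi_{J,d}$ of $S_{J\ell}$ in the sup norm.
\end{lemma}

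\begin{proof}
Let $\Psi_j=(\rho_j/\rho_{j+1})\Phi_j$ and $\mathcal Q=[-1,1]^k$. The sup-norm operator norm of $\Psi_j$ is always at most $\Lambda=e^{3a\ell}$. In a lost block it is at most $\frac12$.

We claim that, in any other block, $\Psi_j\mathcal Q$ meets at most $K_j-1$ cells of the cubic grid of side $2(1-2\omega)$. In a recovering block, $\|\Psi_j\|\le e^{(a+1)\ell}$ and the claim follows from $b\ge a+2$. In a regular block, we may ignore the positive part in \eqref{eq:x}, since it only shrinks $\Psi_j\mathcal Q$. Then \eqref{eq:typ} gives
\[
|\det\Psi_j|=e^{R_j(\mu_j)-L^{-3}},\qquad\smin(\Psi_j)\ge e^{\lambda\ell/4}.
\]
Every cell that meets $\Psi_j\mathcal Q$ lies in $(1+2\sqrt k\,e^{-\lambda\ell/4})\Psi_j\mathcal Q$. Comparing volumes, the number of such cells is at most $e^{R_j(\mu_j)-L^{-3}}(1+O(\omega))$. The claim follows because $K_j-1\ge e^{R_j(\mu_j)}(1-O(\omega))$.

The quantizer keeps an estimate $\hat s_j$ and a zoom factor $z_j\ge1$, starting from $\hat s_0=0$ and $z_0=1$. Put $e_j=|S_{j\ell}-\hat s_j|_\infty/\rho_j$ and $\Lambda_1=8\Lambda^2/\omega^2$. There are three cases.
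\begin{enumerate}
\item[(a)] The block is lost. Set $\hat s_{j+1}=\Phi_j\hat s_j$.
\item[(b)] The block is not lost and $e_j\le z_j$. Send the index of the cell containing $\Phi_j(S_{j\ell}-\hat s_j)/(z_j\rho_{j+1})\in\Psi_j\mathcal Q$. If $\xi$ is its center, set $\hat s_{j+1}=\Phi_j\hat s_j+z_j\rho_{j+1}\xi$.
\item[(c)] The block is not lost and $e_j>z_j$. Send a reserved overflow symbol and set $\hat s_{j+1}=\Phi_j\hat s_j$.
\end{enumerate}
In cases (a) and (b), set $z_{j+1}=\max(1,(1-\omega)z_j)$. In case (c), set $z_{j+1}=\Lambda_1z_j$. The reconstruction rule runs the same recursion on the given symbols, reading unused values as overflow.

Let $\Lambda_2=4\Lambda_1/\omega^2$, $\varsigma_j=|\bar W_j|_\infty$, and
\[
u_j=\big(e_j-(1-\omega)z_j\big)^+,\qquad\Upsilon_j=z_j+\Lambda_2u_j^2/z_j .
\]
We show that
\begin{equation}\label{eq:zoom}
\Upsilon_{j+1}\le(1-\omega)\Upsilon_j+1+2\Lambda_2\varsigma_j^2 .
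\end{equation}
In case (a), $e_{j+1}\le e_j/2+\varsigma_j$, so $u_{j+1}\le u_j/2+\varsigma_j$. In case (b), $e_{j+1}\le(1-2\omega)z_j+\varsigma_j$, so $u_{j+1}\le\varsigma_j$. Each of these implies \eqref{eq:zoom}. In case (c), $z_j<e_j\le u_j/\omega$ and $u_{j+1}\le\Lambda e_j+\varsigma_j$. Therefore
\[
z_{j+1}\le\frac{\Lambda_2u_j^2}{4z_j},\qquad\frac{\Lambda_2u_{j+1}^2}{z_{j+1}}\le\frac{\Lambda_2u_j^2}{4z_j}+2\Lambda_2\varsigma_j^2,
\]
and \eqref{eq:zoom} holds again. Minkowski's inequality now gives $\sup_j\|\Upsilon_j\|_8\le e^{O(\ell)}$. Note also that $e_j+z_j\le3\Upsilon_j$.

For an arbitrary symbol string, denote the corresponding quantities by $\tilde e_j$ and $\tilde z_j$. Every cell center in use has sup norm at most $2\Lambda$, so
\[
\tilde e_{j+1}+\tilde z_{j+1}\le2\Lambda_1(\tilde e_j+\tilde z_j)+\varsigma_j .
\]
Since $2\Lambda_1\le e^{7a\ell}$, we may take
\[
\Xi_{J,d}=e^{7a\ell d}\Big(3\Upsilon_{J-d}+\sum_{j=J-d}^{J-1}\varsigma_j\Big).\qedhere
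\]
\end{proof}

\begin{lemma}[Channel Code]\label{lem:chan}
The symbols can be sent with average power at most $(1+\omega)^2\bar p$ so that the following holds. Let $d_J$ be the least $d\ge0$ for which the first $J-d$ symbols are decoded correctly from $(Y^{J\ell-1},\Theta^{J\ell-1})$. There is a constant $d_0$, independent of $L$ and $J$, with
\[
\Prb(d_J=d)\le e^{-75b\ell d}\quad\text{for }d\ge d_0 .
\]
\end{lemma}

\begin{proof}
Fix a stream and drop its index $i$, writing $k_j$ for its alphabet size $K_{j,i}$. Let $r_t$ and $P_t$ be the scheduled rate and power of its eigenmode at time $t$. The stream keeps a real state $v_t$, with $v_0=0$, and sends $\sqrt{P_t}\,v_t$ along that eigenmode. Projecting $Y_t$ on the matching left singular vector gives
\[
o_t=\sqrt{e^{2r_t}-1}\;v_t+Z_t',
\]
where $Z_t'$ is standard normal. Times with $r_t=0$ need no observation. The state is updated by
\begin{align}
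v_{t+1}&=e^{r_t}v_t-\sqrt{1-e^{-2r_t}}\;o_t+I_{t+1}\label{eq:sk1}\\
&=e^{-r_t}v_t-\sqrt{1-e^{-2r_t}}\;Z_t'+I_{t+1}.\label{eq:sk2}
\end{align}
Here $I_{(j+1)\ell}=\iota\,\mathsf d_j$, where $\mathsf d_j\in\{0,\dots,k_j-1\}$ is the digit and $\iota=\omega e^{-kb\ell}/2$. At all other times $I_t=0$.

Let $\beta_j=\exp\sum_{t\in\B_j}r_t$. The level in use is never below $\mu_j$. With \eqref{eq:high}, this gives
\begin{equation}\label{eq:radix}
k_j-1\le(1-\omega)(\beta_j-1),\qquad k_j\le e^{kb\ell}.
\end{equation}
By \eqref{eq:sk2}, $v_t$ is the sum of a noise part and a digit part. Given the environment, the noise part is a centered Gaussian with variance at most one. The digit part stays in $[0,\omega]$, because each injection is at most $\omega/2$ and a nonzero digit implies $\beta_j\ge2$. The power bound follows.

Let $\Gamma_J=\prod_{j<J}\beta_j$. By \eqref{eq:sk1}, the decoder can compute
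\[
\sum_{j<J}\frac{\iota\,\mathsf d_j}{\Gamma_{j+1}}-\frac{v_{J\ell}}{\Gamma_J}.
\]
It picks the digit string whose sum is nearest to this number. We have $\sum_{j>j'}(\beta_j-1)/\Gamma_{j+1}\le1/\Gamma_{j'+1}$ by telescoping. Hence, by \eqref{eq:radix}, two strings that first differ at index $j'$ have sums at least $\iota\omega/\Gamma_{j'+1}$ apart. So $d_J=d\ge1$ implies that, in some stream,
\begin{equation}\label{eq:err}
|v_{J\ell}|\ge\frac{\iota\omega}2\prod_{j=J-d+1}^{J-1}\beta_j .
\end{equation}

Put $c=h/(2n)$. In a typical block, every stream has $\beta_j\ge e^{c\ell}$, by \eqref{eq:typ}. The same holds, by \eqref{eq:high}, in a block that follows an atypical one and is not faded. Thus a pair of consecutive blocks contributes at least $e^{c\ell}$ to the product in \eqref{eq:err}, unless its second block is faded.

For $d\ge4$, the product contains at least $d/4$ disjoint pairs. By \eqref{eq:fade}, half or more of them have a faded second block with probability at most $2^de^{-700b\ell d/8}$. Otherwise the product is at least $e^{c\ell d/8}$. Since $\iota\omega\ge e^{-O(\ell)}$, for $d$ above a constant $d_0$ the right side of \eqref{eq:err} then exceeds $1+e^{c\ell d/16}$. Therefore
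\[
\Prb(d_J=d)\le2^de^{-700b\ell d/8}+2n\exp\big(-\tfrac12e^{c\ell d/8}\big),
\]
which is at most $e^{-75b\ell d}$.
\end{proof}

Let $\tilde s_J$ be the reconstruction from the symbols decoded at time $J\ell$. By H\"older's inequality, Lemmas \ref{lem:sched}--\ref{lem:chan}, and $b\ge a$,
\begin{align*}
\big\||S_{J\ell}-\tilde s_J|_\infty\big\|_2&\le\|\rho_J\|_4\sum_{d\le J}\|\Xi_{J,d}\|_8\,\Prb(d_J=d)^{1/8}\\
&\le e^{L/k+O(\ell)} .
\end{align*}
For $t\in\B_J$, use the estimate $\hat S_t=A_{t-1}\cdots A_{J\ell}\,\tilde s_J$. This costs a further factor $e^{O(\ell)}$, so
\begin{equation}\label{eq:logD}
\log D\le2L/k+O(\ell).
\end{equation}
Choose $L=(1+\delta)V'\kappa/\sqrt{\bar n\varepsilon}$. By \eqref{eq:slope} and \eqref{eq:pbar}, the code meets the power constraint when $p$ is close to $p_*$. Since $\ell=o(L)$,
\[
\limsup_{p\downarrow p_*}\sqrt\varepsilon\,\log D^*(p)\le\frac{2(1+\delta)V'\kappa}{k\sqrt{\bar n}} .
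\]
Letting $\delta\downarrow0$ and $V'\downarrow V$ gives the upper bound in \eqref{eq:main}.

\subsubsection{Proof of Necessity}
If $V=0$, the lower bound follows from $D^*\ge\operatorname{tr}Q$. Let $V>0$, and consider any code with power at most $p$ and error $D\le e^{2L/k}$. All estimates below are uniform over such codes. Put
\[
\mathcal F_j=\sigma(Y^{j\ell-1},\Theta^{j\ell-1}),\quad\mathcal G_j=\sigma(Y^{j\ell-1},\Theta^{(j+1)\ell-1}).
\]
Let $\chi_j$ be the differential entropy of the conditional law of $S_{j\ell}$ given $\mathcal F_j$. It is a random variable, and we do not average it.

For $j\ge1$, the noise $W_{j\ell-1}$ is independent of the earlier states and of $\mathcal F_j$. Together with the maximum-entropy property of the Gaussian law, this gives
\begin{equation}\label{eq:range}
\chi_j\ge\ent(W_0),\qquad\E e^{2\chi_j/k}\le\frac{2\pi e}k\,\E\|S_{j\ell}-\hat S_{j\ell}\|^2 .
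\end{equation}
Now let $y_j=\chi_j+\varphi_j$, and fix $\delta>0$. By \eqref{eq:range}, $\E|y_j|$ is bounded in $j$, and
\begin{equation}\label{eq:conf}
\limsup_j\Prb\big(y_j/L\notin[-\delta,1+\delta]\big)=O(e^{-2\delta L/k}).
\end{equation}

Given $\Theta^{j\ell-1}$, the future environment is independent of $(S^{j\ell},Y^{j\ell-1})$. Hence $S_{j\ell}$ has the same conditional law given $\mathcal G_j$ as given $\mathcal F_j$. For the same reason, Lemma \ref{lem:mart} and \eqref{eq:count} remain valid conditionally on $\mathcal F_j$.

Fix a realization of $\mathcal G_j$ and compute entropies under that conditional law. Let $P_{t,i}$ be the second moment of the component of $X_t$ along eigenmode $i$. For $t\in\B_j$, the usual entropy argument (see \cite{kostina}) gives
\begin{align}
\ent(S_{t+1}|Y^t)&\ge\ent(S_t|Y^t)+\log|\det A_t|\notag\\
&\ge\ent(S_t|Y^{t-1})+\log|\det A_t|\notag\\
&\qquad-\sum_i\tfrac12\log(1+\gamma_{t,i}P_{t,i}).\label{eq:step}
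\end{align}
The first inequality conditions on $W_t$. The second uses $I(S_t;Y_t|Y^{t-1})\le\ent(Y_t)-\ent(Z_t)$, the Gaussian entropy bound and Hadamard's inequality. Define the excess rate and excess power of the block,
\begin{align*}
\mathcal U_j&=\sum_{t\in\B_j}\Big(\sum_i\tfrac12\log(1+\gamma_{t,i}P_{t,i})-c_t(\mu)\Big),\\
\mathcal P_j&=\frac1{2\mu}\sum_{t\in\B_j}\Big(\sum_iP_{t,i}-p_t(\mu)\Big).
\end{align*}
Summing \eqref{eq:step} over the block yields
\begin{equation}\label{eq:drift}
\E[y_{j+1}\mid\mathcal G_j]\ge y_j+M_j-\mathcal U_j .
\end{equation}

A nonlinear code can make $y_{j+1}$ fluctuate about its conditional mean. A convex test function shows that this cannot help. Now let $\kappa=\pi/(1+4\delta)$. Choose a convex $G$ on $\R$, with bounded first three derivatives, such that
\[
G'(s)=\frac{2V\kappa}{\bar n}\tan\big(\kappa(s-\tfrac12)\big)\quad\text{on }[-\delta,1+\delta].
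\]
Such a function is obtained by multiplying the derivative of the right side by a smooth cutoff. The function
\[
\mathcal L(s)=\frac V2G''(s)-\frac{\bar n}4G'(s)^2
\]
is bounded, and it equals $V^2\kappa^2/\bar n$ on $[-\delta,1+\delta]$.

Let $F(y)=y+G(y/L)$, which is convex and increasing. Put $w=L^{-1}G'((y_j+M_j)/L)$ and $\eta=L^{-1}\sup|G'|$. Jensen's inequality, \eqref{eq:drift}, and the tangent to $F$ at $y_j+M_j$ give
\[
\E[F(y_{j+1})\mid\mathcal G_j]\ge F(y_j+M_j)-(1+w)\,\mathcal U_j .
\]
Lemma \ref{lem:wf} holds for each realization, so
\[
\mathcal P_j-(1+w)\,\mathcal U_j\ge-\frac{w^2}{4(1-\eta)}\sum_{t\in\B_j}N_t(\eta).
\]
We combine these two inequalities and condition on $\mathcal F_j$. By Taylor's theorem and Lemma \ref{lem:mart},
\begin{multline*}
\E[F(y_j+M_j)\mid\mathcal F_j]=F(y_j)\\+\frac{\ell V+O(1)}{2L^2}G''(y_j/L)+O(\ell^{3/2}L^{-3}).
\end{multline*}
Also, $w^2=L^{-2}G'(y_j/L)^2+O(|M_j|L^{-3})$. With \eqref{eq:count}, we obtain
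\[
\E\big[\mathcal P_j+F(y_{j+1})-F(y_j)\,\big|\,\mathcal F_j\big]\ge\frac\ell{L^2}\big(\mathcal L(y_j/L)-o(1)\big).
\]
Take expectations and average over $j$. The increments of $F$ telescope. The power constraint and \eqref{eq:conf} then give
\begin{equation}\label{eq:conv}
\frac{p-p_*}{2\mu}\ge\frac1{L^2}\Big(\frac{V^2\kappa^2}{\bar n}-o(1)\Big).
\end{equation}

Finally, fix $0<c<\pi V/\sqrt{\bar n}$, choose $\delta$ so small that $c<\kappa V/\sqrt{\bar n}$, and set $L=c/\sqrt\varepsilon$. For small $\varepsilon$, \eqref{eq:conv} contradicts \eqref{eq:slope}. Thus no code has $D\le e^{2L/k}$, and $\sqrt\varepsilon\log D^*(p)\ge2c/k$. Letting $c$ increase to $\pi V/\sqrt{\bar n}$ proves \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lin}}

Since $D_{\rm lin}\ge D^*$, only the upper bound is needed. We use the backlog \eqref{eq:x}, with level $\nu_1$ when $x_j\ge L$ and level $\mu_j$ otherwise. The average power is at most $\bar p$. Let $r_t$ and $P_t$ be the rate and power of the single nonzero eigenmode.

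During block $j$, the code refines an estimate $\hat s$ of $S_{j\ell}$. Both ends keep a matrix $\bar P$ that dominates the second moment matrix of $S_{j\ell}-\hat s$, given the environment. Let $u$ be a unit eigenvector of $\bar P$ for its largest eigenvalue $\sigma^2$. At time $t$, the encoder sends
\[
\sqrt{P_t}\;u^T(S_{j\ell}-\hat s)/\sigma
\]
along the channel eigenmode, with power at most $P_t$. From the projected output $o_t$, both ends perform the Kalman update
\[
\hat s\leftarrow\hat s+\sigma e^{-2r_t}\sqrt{e^{2r_t}-1}\;o_t\,u .
\]
The error is multiplied by $I-(1-e^{-2r_t})uu^T$ and receives independent noise of covariance $\sigma^2e^{-4r_t}(e^{2r_t}-1)uu^T$. So the bound remains valid when the eigenvalue $\sigma^2$ of $\bar P$ is replaced by $e^{-2r_t}\sigma^2$. At the end of the block, $\Phi_j\hat s$ becomes the estimate of $S_{(j+1)\ell}$. The noise $\bar W_j$ is conditionally independent of the error, and its covariance is at most $\ell e^{2a\ell}\|Q\|I$.

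We show by induction that block $j$ can start with
\begin{equation}\label{eq:inv}
\bar P_j=e^{2b\ell}\rho_j^2\,\Sigma_j,\quad\det\Sigma_j=1,\quad\Sigma_j\succeq e^{-8h\ell}I .
\end{equation}
These conditions imply $\Sigma_j\preceq e^{8(k-1)h\ell}I$. They hold for $j=0$ with $\hat s=0$ and $\Sigma_0=I$. Let $\bar P_j^+=e^{2b\ell}\rho_j^2\Sigma_j^+$ be the matrix at the end of the block.

\emph{Regular block.} Write $R=R_j(\mu_j)\le2h\ell$. Then $\det\Sigma_j^+=e^{-2R}$. At each step, the eigenvalue being reduced is at least the geometric mean of all the eigenvalues, which is at least $e^{-2R/k}$ in normalized units. It is reduced by a factor no smaller than $e^{-2R}$. Hence $\Sigma_j^+\succeq e^{-8h\ell}I$. Set
\[
\Sigma_{j+1}=\big(|\det\Phi_j|\,e^{-R}\big)^{-2/k}\,\Phi_j\Sigma_j^+\Phi_j^T .
\]
This matrix has determinant one. By \eqref{eq:typ} and $\smin(\Phi_j)\ge e^{\lambda\ell/2}$, it dominates $e^{-8h\ell}I$. Moreover,
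\[
\bar P_{j+1}\succeq e^{2L^{-3}/k}\,\Phi_j\bar P_j^+\Phi_j^T,\qquad\Phi_j\bar P_j^+\Phi_j^T\succeq e^{(2a+4)\ell}I .
\]
The margin in the first inequality therefore exceeds the covariance of $\bar W_j$.

\emph{Recovering block.} More than $\ell/2$ of its times have $r_t\ge4kb$. Each eigenvalue falls below $e^{-2(a+2)\ell}$ after at most $1+\ell/(4k)$ reductions at such times. The largest eigenvalue is always the one reduced, and $k+\ell/4\le\ell/2$. Hence $\Sigma_j^+\preceq e^{-2(a+2)\ell}I$. With $\Sigma_{j+1}=I$, we get $\Phi_j\bar P_j^+\Phi_j^T\preceq\frac12\bar P_{j+1}$. The other half of $\bar P_{j+1}$ dominates the covariance of $\bar W_j$.

\emph{Lost block.} Here $\rho_{j+1}=e^{b\ell}\rho_j$ and $\Sigma_j^+\preceq\Sigma_j$. The same two bounds hold with $\Sigma_{j+1}=I$, by the choice of $b$.

This proves \eqref{eq:inv}. Within block $j$, let $\hat S_t$ be the estimate available at time $j\ell$, multiplied by $A_{t-1}\cdots A_{j\ell}$. Then $D\le e^{O(\ell)}\sup_j\E\rho_j^2$, and Lemma \ref{lem:sched} gives \eqref{eq:logD}. The code is linear given the environment. Choosing $L$ as before completes the proof. \hfill$\square$

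\subsection{Proof of Corollary \ref{cor:lti}}

Change basis so that $A=\operatorname{diag}(A_s,A_u)$, with $A_s$ stable and $A_u$ unstable. This changes $D$ by at most a constant factor. The unstable component satisfies Assumption \ref{as:source}. For the upper bounds, encode only that component and estimate the stable one by zero, which adds a constant to $D$. For the lower bound, apply the proof of necessity to the unstable component. Its independence statements remain true when the encoder also sees the stable component. \hfill$\square$

\section{Conclusion and Future Work}

Under Assumptions \ref{as:mix}--\ref{as:atom}, we found the exact first-order growth of $\log D^*$ as the capacity of a Gaussian feedback channel approaches the entropy rate of the source. Apart from the margin, it depends only on the variance $V$, the number of unstable dimensions and the mean number of active eigenmodes. When $V>0$, halving the logarithm of the error asymptotically requires four times the capacity margin. On rank-one channels, a coded Kalman filter with a moving water level attains this law.

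The results are on the logarithmic scale and do not identify lower-order terms. In particular, they do not give the order of $D^*$ when $V=0$. It also remains to treat random matrices whose Lyapunov exponents have both signs and admit no fixed splitting, and encoders that learn the channel gain only after using the channel.

\end{document}
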